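\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\idle}{\mathrm{i}}
\newcommand{\retx}{\mathrm{x}}
\newcommand{\new}{\mathrm{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pt}{\mathrm{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Structure of Age-Optimal Hybrid ARQ Policies under a Resource Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average \emph{age of information} (AoI) is minimized for a source that uses hybrid automatic repeat request (HARQ) with instantaneous feedback, subject to a budget on its average number of transmissions. Some optimal policy is known to be stationary and to randomize in at most one state, but its form has been determined only for classical ARQ. Here the form is determined for all decoding error probabilities that are non-increasing in the number of retransmissions, every finite or infinite retransmission limit, and every budget. Every optimal stationary policy idles only directly after a delivery. Until the next delivery, it allows each new packet at least as many attempts as the preceding one. This ordering holds even when threshold policies fail: thresholds in the AoI are optimal under an explicit condition on the channel, but in general the optimal decision can switch arbitrarily many times as the AoI grows. For a finite retransmission limit, non-constant error probabilities and a budget below one, a closed-form policy is given together with a necessary and sufficient condition for its optimality. The condition holds for all budgets below an explicit constant.
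\end{abstract}

\section{Introduction}

The \emph{age of information} (AoI) at a destination is the time since the newest update it holds was generated \cite{Kaul}. When updates are sent with hybrid automatic repeat request (HARQ), every decoding failure leaves the source with a choice. A retransmission is more likely to be decoded, a new packet is worth more if it is decoded, and staying idle saves energy.

Ceran, G\"und\"uz and Gy\"orgy \cite{CGG} formulated this choice as a constrained Markov decision process with a budget on the average number of transmissions. Their main structural theorem states that some optimal policy is stationary and randomizes in at most one state. It does not say which action is taken in which state. They answered that question for classical ARQ, where a single threshold suffices, and treated HARQ numerically on a truncated state space.

In this paper we determine the form of the optimal HARQ policies in the same model. Our results are the following.
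\begin{itemize}
\item For all non-increasing error probabilities, retransmission limits and budgets, every optimal stationary policy first waits and then transmits without a pause until the next delivery. Successive packets in this period are allowed non-decreasing numbers of attempts (Theorem~\ref{thm:main}). If the retransmission limit is finite and the error probabilities are not constant, no packet is abandoned early above an explicit AoI that does not depend on the budget.
\item Under an explicit condition on the channel, every optimal stationary policy is of threshold type (Theorem~\ref{thm:threshold}). The condition covers the error probabilities $p_0\lambda^r$ used in \cite{CGG} whenever $\min\{p_0,\lambda\}\le1/2$.
\item In general, neither the decision to retransmit nor the decision to idle has a threshold. The number of switches of the former can grow linearly with the retransmission limit (Theorem~\ref{thm:counter}).
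\item For a finite retransmission limit, non-constant error probabilities and a budget below one, we extend the closed-form ARQ policy to HARQ and decide exactly when it is optimal. It is optimal for all budgets below an explicit constant (Theorem~\ref{thm:closed}).
\end{itemize}

\subsection{Related Work}

Waiting until the AoI reaches a threshold is optimal for i.i.d.\ service times without preemption \cite{Sun}, and optimal waiting for a two-round HARQ scheme is derived in \cite{ArafaHARQ}. In \cite{ArafaCloud}, threshold waiting is combined with a constant preemption deadline. The policy of Theorem~\ref{thm:closed} belongs to this family. Our contribution is to determine when it is optimal among all policies.

Closest to our setting, Li, \.Ince and Uysal \cite{Li1,Li2} jointly optimize sampling and preemption in continuous time. They reduce the optimality equations to the choice of one deadline for each packet, and we use a discrete form of this reduction. They prove that a constant deadline is optimal for exponential service times, the counterpart of ARQ, and compute AoI-dependent deadlines numerically for other distributions. Preemption policies with several thresholds are studied in \cite{Liyana}.

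Threshold results are available in several neighboring models. Huang \emph{et al.}\ \cite{Huang} give a switching structure for HARQ with an estimation-error cost and no budget. Theorem~\ref{thm:counter} shows that the corresponding statement for the AoI is false for general non-increasing error probabilities. Thresholds are also known for rateless codes \cite{Feng,Banerjee} and for the choice between two transmission rates \cite{Yao}. Concavity of the value function in the AoI, which we also need, is used in \cite{Banerjee}. The interchange of adjacent jobs is a classical scheduling technique \cite{Smith}, and the quantity $\mu_k$ below is the mean completion time under restarts of \cite{Luby}. We are not aware of an earlier result that orders the deadlines of successive packets for general non-increasing error probabilities.

\section{System Model and Problem Formulation}

We use the slotted model of \cite{CGG}. The state is $s=(\delta,r)$, where $\delta\ge1$ is the AoI and $r<\delta$ is the number of failed attempts of the pending packet. The source can idle ($\idle$), send a new packet ($\new$), or retransmit ($\retx$), and it learns the outcome at once. A packet can be attempted at most $M\triangleq r_{max}+1\le\infty$ times. Thus $\retx$ is available only for $1\le r\le r_{max}$, and $(\delta,M)$ is identified with $(\delta,0)$.

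An attempt that follows $r$ failures of the same packet fails with probability $g(r)$. As in \cite{CGG}, we assume throughout that $g$ is non-increasing, $0<g(0)<1$, and $g(r)>0$ for $r<r_{max}$. The transition probabilities are
\begin{align*}
\Pt(\delta+1,0|\delta,r,\idle)&=1,\\
\Pt(\delta+1,1|\delta,r,\new)&=g(0),&\Pt(1,0|\delta,r,\new)&=1-g(0),\\
\Pt(\delta+1,r+1|\delta,r,\retx)&=g(r),&\Pt(r+1,0|\delta,r,\retx)&=1-g(r).
\end{align*}
The initial state is $(1,0)$. A policy may be randomized and history dependent, and it \emph{visits} a state if it reaches that state with positive probability. The budget is $C_{max}\in(0,1]$.

\begin{problem}\label{problem}
\begin{align*}
\text{Minimize}\quad &J^\pi\triangleq\limsup_{N\to\infty}\frac1N\,\E\sum_{t=1}^N\delta_t\\
\text{subject to}\quad &C^\pi\triangleq\limsup_{N\to\infty}\frac1N\,\E\sum_{t=1}^N\mathbf 1[a_t\ne\idle]\le C_{max}.
\end{align*}
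\end{problem}

Let $G_0=1$, $G_k=\prod_{r<k}g(r)$, $F_k=1-G_k$ and $f_j=G_{j-1}-G_j$. For $1\le k\le M$, define
\begin{equation}\label{eq:defs}
m_k=\sum_{t=0}^{k-1}G_t,\qquad \mu_k=\frac{m_k}{F_k},\qquad y_k=\frac1{F_k}\sum_{j=1}^k jf_j,\qquad w_k=\frac{kG_k}{F_k}=\mu_k-y_k,
\end{equation}
with $G_\infty=w_\infty=0$. If every packet is allowed $k$ attempts, then $\mu_k$ is the mean number of transmissions per delivery, and $y_k$ is the mean AoI just after a delivery. The sequence $y_k$ is strictly increasing. The sequence $\mu_k$ is non-increasing, because $1/\mu_k$ is the average of $1-g(t)$ over $t<k$ with weights $G_t$.

If $r_{max}<\infty$ and $g(r_{max})<g(0)$, then $\mu_k>\mu_M$ for all $k<M$, and we set
\begin{equation}\label{eq:kappa}
\kappa\triangleq\max_{k<M}\frac{y_M-y_k}{\mu_k-\mu_M}.
\end{equation}

\section{Lagrangian Relaxation and the Structure of Optimal HARQ Policies}

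For a Lagrange multiplier $\eta\ge0$, the Bellman equations are
\begin{equation}\label{eq:bellman}
h(s)=\min_aQ(s,a),\qquad Q(s,a)\triangleq\delta+\eta\mathbf 1[a\ne\idle]-L+\E[h(s')|s,a].
\end{equation}
We call $(L,h)$ a \emph{solution} if, in addition, $h(1,0)=0$, $h$ is bounded below, and $h(\delta,r)\le K\delta$ for a constant $K$. An action that attains the minimum is \emph{greedy}. We write $h(\delta)=h(\delta,0)$ and $\theta=\eta-L$.

Between two deliveries the source observes only failures. Its behavior can therefore be fixed in advance by a \emph{plan}, which is a word in the letters $\idle,1,\dots,M$. The letter $\idle$ is an idle slot. The letter $k$ means that a new packet is generated and is attempted until it is decoded or has failed $k$ times. Execution stops at the first delivery. A word is infinite unless it contains a letter $k$ with $G_k=0$, in which case it ends at the first such letter. A randomized stationary policy follows a random plan, obtained by drawing its randomization in advance.

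Let $T$ be the number of slots that a plan $P$ takes, let $Y$ be the AoI after its delivery, and let $\sigma(P)=\E T$. If $\E T^2<\infty$, the cost of $P$ from state $(\delta,0)$ is
\[
W(\delta;P)\triangleq\E\Big[\sum_{t=0}^{T-1}\big(\delta+t+\eta\mathbf 1[a_t\ne\idle]-L\big)+h(Y)\Big].
\]
Otherwise the cost is infinite. Define
\[
H_k=\frac1{F_k}\sum_{j=1}^kf_jh(j),\qquad B_k(\delta)=\sum_{t=0}^{k-1}G_t(\delta+t+\theta)+F_kH_k.
\]
For any plan $R$ of finite cost, the definition gives
\begin{align}
W(\delta+1;R)&=W(\delta;R)+\sigma(R),\label{eq:affine}\\
W(\delta;\idle,R)&=W(\delta;R)+\delta-L+\sigma(R),\label{eq:idle}\\
W(\delta;k,R)&=B_k(\delta)+G_kW(\delta+k;R).\label{eq:packet}
\end{align}

\begin{lemma}\label{lem:bellman}
For every $\eta\ge0$ a solution exists, and every solution has the following properties.
\begin{enumerate}[(i)]
\item Every policy satisfies $J^\pi+\eta C^\pi\ge L$. A stationary policy attains equality if and only if it takes only greedy actions in the states it visits.
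\item $h(\delta)=\min_PW(\delta;P)$, and the minimizers are the plans that take only greedy actions.
\item $h(\delta)$ is concave, and $\mu_M\le h(\delta+1)-h(\delta)\le2L$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bellman}.
\end{proof}

We call the minimizers in (ii) \emph{optimal at $\delta$}. By \eqref{eq:affine}--\eqref{eq:packet}, every tail of an optimal plan is optimal at the AoI where it begins. The one result that we take from \cite{CGG} is the following, which rests on \cite{Sennott93}.

\begin{prop}[{\cite[Theorem~1]{CGG}}]\label{prop:cgg}
If $C_{max}<1$, there are $\eta\ge0$ and a stationary policy that solves Problem~\ref{problem}, minimizes the average of $\delta_t+\eta\mathbf 1[a_t\ne\idle]$, and meets the constraint with equality. It is deterministic except in at most one state, where it chooses between two actions.
\end{prop}

If $C_{max}=1$, we take $\eta=0$, and any deterministic greedy policy solves Problem~\ref{problem}. In both cases the minimum average AoI is $L-\eta C_{max}$. Hence, by Lemma~\ref{lem:bellman}, \emph{every} optimal stationary policy follows only optimal plans for this $\eta$. It remains to describe these plans.

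\begin{lemma}\label{lem:idle}
In an optimal plan, no packet is followed by an idle slot, and every idle slot occurs at an AoI below $L$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:idle}.
\end{proof}

To compare packets, we charge a price $z$ per transmission and use the index
\[
\varphi_z(k)\triangleq H_k+z\mu_k.
\]
Allowing more attempts raises the staleness cost $H_k$ and cannot raise $\mu_k$. We also need the normalized cost of inserting a packet in front of a plan,
\[
\Gamma_k(\delta;R)\triangleq\frac{W(\delta;k,R)-W(\delta;R)}{F_k}.
\]

\begin{lemma}\label{lem:exchange}
Let $h$ be any strictly increasing concave function, and let $\eta$ and $L$ be any numbers. For finite $k<l\le M$ there is $t_{kl}\in[k+1,k+l-1]$ such that, for every plan $R$ of finite cost, with $x=\delta+\theta+t_{kl}$ and $\sigma=\sigma(R)$,
\begin{gather}
W(\delta;k,l,R)-W(\delta;l,k,R)=F_kF_l\big[\varphi_x(k)-\varphi_x(l)\big],\label{eq:swap}\\
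\Gamma_k(\delta;R)-\Gamma_l(\delta;R)=\varphi_x(k)-\varphi_x(l)+(\mu_k-\mu_l)(\sigma-y_l)-(\mu_l-\sigma)(y_l-y_k).\label{eq:insert}
\end{gather}
Moreover, the polygonal line through the points $(y_k,H_k)$ is concave, and its slopes lie in $(0,h(2)-h(1)]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

The interchange \eqref{eq:swap} alone does not order the packets, since its sign depends on the price. The next lemma supplies the missing step. When the price favors more attempts, the \emph{last} packet with too few attempts can profitably be deleted or lengthened.

\begin{lemma}\label{lem:replace}
Let $k<l\le M$ be finite, and let $R$ be a plan without idle slots whose letters are all at least $l$. Suppose that, for some $z<\delta+\theta+k+1$, we have $\varphi_z(l)\le\varphi_z(k')$ for $k'=k$ and for every letter $k'$ of $R$. Then $(k,R)$ is not optimal at $\delta$.
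\end{lemma}
\begin{proof}
See Appendix~\ref{app:replace}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $g$ be non-increasing, $r_{max}\le\infty$ and $C_{max}\in(0,1]$. Every optimal stationary policy for Problem~\ref{problem}, including that of Proposition~\ref{prop:cgg}, behaves as follows after each delivery.
\begin{enumerate}[(i)]
\item It idles for a finite number of slots, possibly zero, and then transmits in every slot until the next delivery. It idles only while the AoI is below $4/\big((1-g(0))C_{max}\big)$.
\item The numbers of attempts allowed to its successive packets satisfy
\[
k_1\le k_2\le k_3\le\cdots.
\]
\item If $r_{max}<\infty$ and $g(r_{max})<g(0)$, it abandons a packet after fewer than $M$ attempts only while the AoI is below $(2\kappa+1)^2/(1-g(0))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sending a new packet independently with probability $c\in(0,1]$ in each slot gives average AoI $1/(c(1-g(0)))$. Therefore, by Lemma~\ref{lem:bellman}(i),
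\begin{equation}\label{eq:Lbound}
L\le\frac1{c(1-g(0))}+\eta c.
\end{equation}
Taking $c=C_{max}/2$ and using $\eta C_{max}\le L$ gives $L\le4/((1-g(0))C_{max})$. Part (i) now follows from Lemma~\ref{lem:idle}.

Next, we observe that if $\mu_k>\mu_l$ for some finite $l$, then an optimal plan contains the letter $k$ only finitely often. Indeed, if such a packet starts at AoI $b$, then
\[
h(b)=B_k(b)+G_kh(b+k)\ge B_k(b)+G_kh(b),
\]
so $h(b)\ge B_k(b)/F_k=\mu_kb+O(1)$. On the other hand, $h(b)\le W(b;l,l,\dots)=\mu_lb+O(1)$. Hence $b$ is bounded.

For (ii), let $b_j$ be the AoI at which the $j$th packet of an optimal plan starts. Suppose that $k_{i-1}>k_i$ for some $i$, and choose such an $i$ with $k_i$ smallest. Then $k_j\ge k_i$ for all $j\ge i$. Interchanging packets $i-1$ and $i$ cannot reduce the cost, so \eqref{eq:swap} gives
\begin{equation}\label{eq:descent}
\varphi_z(k_{i-1})\le\varphi_z(k_i)\quad\text{for some }z\le b_i+\theta+k_i-1.
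\end{equation}

Let $l$ be a finite minimizer of $\varphi_z$ over $k_i<k\le M$. It exists also when $M=\infty$. In that case
\[
\varphi_z(k)=\frac1{F_k}\sum_{j=1}^kf_j\Big(h(j)+\frac z{1-g(j-1)}\Big)
\]
is a convergent running average of terms that tend to infinity, so it is eventually increasing.

By \eqref{eq:descent}, $\varphi_z(l)\le\varphi_z(k)$ for all $k\ge k_i$. For $k_i\le k<l$ we have $H_k<H_l$, so this inequality forces $\mu_k>\mu_l$. By the observation above, there is a last index $j\ge i$ with $k_j<l$. All later letters are at least $l$, and $z<b_j+\theta+k_j+1$. By Lemma~\ref{lem:replace}, the tail that begins with packet $j$ is not optimal at $b_j$. This contradiction proves (ii).

For (iii), the observation shows that only finitely many letters are smaller than $M$. Let the last of them be $k$, starting at AoI $b$, and put $z=2L\kappa$. Lemmas~\ref{lem:bellman}(iii) and \ref{lem:exchange} give
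\[
H_M-H_k\le2L(y_M-y_k)\le z(\mu_k-\mu_M),
\]
that is, $\varphi_z(M)\le\varphi_z(k)$. Lemma~\ref{lem:replace} with $l=M$ then forces $z\ge b+\theta+k+1$. Thus this packet is abandoned at AoI $b+k<(2\kappa+1)L-\eta$. Applying \eqref{eq:Lbound} with $c=1/(2\kappa+1)$ gives the stated bound.
\end{proof}

Under the assumptions of (iii), an optimal plan is described by $M$ integers: the waiting time, and the numbers of packets that are allowed $1,\dots,M-1$ attempts. A delivery leaves the AoI at one of $M$ values, and a plan meets the randomizing state at most once. The policy of Proposition~\ref{prop:cgg} is therefore described by at most $2M^2$ integers and one probability. Above the two bounds in the theorem its actions are known: it retransmits whenever it can, and otherwise sends a new packet. Only finitely many decisions remain, and no truncation of the AoI is needed.

\section{Threshold Policies under HARQ}

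Theorem~\ref{thm:main} compares packets within one period between deliveries. A threshold structure is a stronger property, since it also compares states that are reached in different periods. It holds when the first retransmission is sufficiently reliable.

\begin{theorem}\label{thm:threshold}
Suppose that $1\le r_{max}\le\infty$ and
\begin{equation}\label{eq:reliable}
(1-g(1))\mu_M>1.
\end{equation}
For every $C_{max}$ there are thresholds $\Delta_r\le\infty$ such that every optimal stationary policy acts as follows in the states it visits. In $(\delta,0)$ it takes $\idle$ if $\delta<\Delta_0$ and $\new$ if $\delta>\Delta_0$. In $(\delta,r)$ with $1\le r\le r_{max}$ it takes $\new$ if $\delta<\Delta_r$ and $\retx$ if $\delta>\Delta_r$.

Condition \eqref{eq:reliable} holds for $g(r)=p_0\lambda^r$ with $p_0,\lambda\in(0,1)$ and $\min\{p_0,\lambda\}\le1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
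\end{proof}

Some condition on the channel is necessary, so Theorem~\ref{thm:main} cannot be strengthened to a threshold theorem.

\begin{theorem}\label{thm:counter}
\begin{enumerate}[(i)]
\item For every $N\ge1$ there is a non-increasing $g$ with $r_{max}=6N+1$ for which the following holds when $C_{max}=1$. Every optimal stationary policy visits the states $(\delta,1)$ with $2N+2\le\delta\le3N+1$. In these states it takes $\new$ if $3N+1-\delta$ is even and $\retx$ if it is odd.
\item There are a non-increasing $g$ with $r_{max}=5$ and a budget for which every optimal stationary policy visits $(1,0)$, $(2,0)$ and $(3,0)$, and takes the actions $\new$, $\idle$ and $\new$ there, respectively.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

In these examples, decoding is unlikely before the last attempt, and there is a best AoI at which to commit to a packet. The source fills the time before it with short trials, and the best first trial depends on how many slots remain.

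\section{A Closed-Form Policy under an Average Cost Constraint}\label{sec:closed}

In this section $r_{max}<\infty$ and $C_{max}<1$, and we write $\mu,y,w$ for $\mu_M,y_M,w_M$. Let $T$ and $Y$ refer to the plan $(M,M,\dots)$. Then $\Pr(Y=j)=f_j/F_M$ for $j\le M$, and $T-Y$ is $M$ times a geometric variable that is independent of $Y$. Hence $\E T=\mu$ and
\[
S\triangleq\tfrac12\E[T(T-1)]=\tfrac12\big(\mu^2-\mu+w(w+M)+\operatorname{Var}Y\big).
\]
Let $\Delta>1$ be the unique solution of the piecewise linear equation
\begin{equation}\label{eq:Delta}
\E(\Delta-Y)^+=\mu\Big(\frac1{C_{max}}-1\Big),
\end{equation}
and let $\beta=\Delta-\lfloor\Delta\rfloor$. The policy $\pi^\circ$ retransmits whenever it can. In state $(\delta,0)$ it idles if $\delta<\lfloor\Delta\rfloor$ and sends a new packet if $\delta>\lfloor\Delta\rfloor$. At $\delta=\lfloor\Delta\rfloor$ it sends a new packet with probability $1-\beta$.

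The AoI values after successive deliveries are i.i.d.\ under $\pi^\circ$. Transmission resumes at AoI $Z=\max\{Y,\tilde\Delta\}$, where $\tilde\Delta\in\{\lfloor\Delta\rfloor,\lceil\Delta\rceil\}$ has mean $\Delta$ and is independent of $Y$. A period between deliveries has mean length $\E(\Delta-Y)^++\mu$ and contains $\mu$ transmissions on average. By the renewal-reward theorem, $C^{\pi^\circ}=C_{max}$ and
\begin{equation}\label{eq:J}
J^{\pi^\circ}=\frac{C_{max}}\mu\Big(\tfrac12\E[Z(Z-1)-Y(Y-1)]+\mu\,\E Z+S\Big).
\end{equation}
If $\Delta\ge M$, then $\Delta=\mu/C_{max}-w$, and \eqref{eq:J} becomes
\begin{equation}\label{eq:Jsimple}
J^{\pi^\circ}=\frac\mu{2C_{max}}+y-\frac12+\frac{C_{max}}{2\mu}\big(w(w+M)+\beta(1-\beta)\big).
\end{equation}

To state the optimality condition, let $\psi(v)=\sum_{i\ge0}(v-i)^+$ and $d_k=F_k(\mu_k-\mu)$. For real $\xi\ge1$, define
\begin{align*}
h_\xi(\delta)&=\sum_{x=1}^{\delta-1}\big(\mu+(\xi-x)^+\big),& L_\xi&=\xi+\mu,\\
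\eta_\xi&=\xi+w+\frac{\E\psi(\xi-Y)-S}\mu,& e_k&=\max\{1,\lceil\xi-d_k\rceil\}.
\end{align*}

\begin{theorem}\label{thm:closed}
Let $r_{max}<\infty$, $g(r_{max})<g(0)$ and $C_{max}<1$. The policy $\pi^\circ$ solves Problem~\ref{problem} if and only if, for some $\xi\in[\lceil\Delta\rceil-1,\lfloor\Delta\rfloor]$ and all $k=1,\dots,r_{max}$,
\begin{equation}\label{eq:test}
\sum_{t=0}^{k-1}G_t(e_k+t+\eta_\xi-L_\xi)+\sum_{j=1}^kf_jh_\xi(j)+G_kh_\xi(e_k+k)\ge h_\xi(e_k).
\end{equation}
This condition holds whenever $C_{max}\le1/(2\kappa+3)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

Unless $\Delta$ is an integer, the only candidate is $\xi=\lfloor\Delta\rfloor$, and the test consists of $r_{max}$ explicit inequalities. For example, let $g(0)=1/2$ and $g(1)=0$. For integer $\xi$ we have $e_1=\xi$ and $\eta_\xi=\xi(\xi+1)/3$, and \eqref{eq:test} reduces to $\xi\ge2$. Among budgets below one, $\pi^\circ$ is thus optimal exactly when $C_{max}\le3/4$.

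The proof also covers classical ARQ ($r_{max}=0$), where \eqref{eq:test} is empty and $\pi^\circ$ is always optimal. This recovers the thresholds of \cite[Theorem~2]{CGG}, with a correction to the randomization probability in the arXiv version. That probability interpolates the transmission rates of the two threshold policies, whereas randomizing once per period requires interpolating their reciprocals. For $g(0)=1/2$ and $C_{max}=4/5$, it equals $2/5$ and gives average AoI $29/13$. The value $1-\beta=1/2$ gives $11/5$.

\section{Conclusions}

For non-increasing error probabilities, every age-optimal stationary HARQ policy does all its waiting directly after a delivery and then allows its packets non-decreasing numbers of attempts. This holds at every budget, including on channels where no threshold policy is optimal. Thresholds are optimal when the first retransmission is reliable enough. For a finite retransmission limit and non-constant error probabilities, the optimum has a closed form at small budgets. We have not obtained a closed form when \eqref{eq:test} fails, and we do not know whether thresholds are optimal for $g(r)=p_0\lambda^r$ for all $p_0$ and $\lambda$.

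\appendix

\subsection{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}

Existence follows from the standard vanishing-discount argument \cite{Sennott89}. Let $V_\alpha$ be the optimal $\alpha$-discounted Lagrangian cost. A source that starts in $(1,0)$ can simulate one that starts in $s=(\delta,r)$. It idles while the latter retransmits its initial packet, and copies all other actions. Its cost is never larger, so $V_\alpha(s)\ge V_\alpha(1,0)$.

Always sending new packets shows that $V_\alpha(s)-V_\alpha(1,0)\le K\delta$ and that $(1-\alpha)V_\alpha(1,0)$ is bounded, uniformly in $\alpha$. Along a diagonal sequence $\alpha\uparrow1$, these quantities converge to $h(s)$ and $L$. Each transition has at most two successors, so the discounted optimality equations converge to \eqref{eq:bellman}.

Now take any solution, and let $A(s,a)=Q(s,a)-h(s)\ge0$.

(i) For any policy, telescoping gives
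\begin{equation}\label{eq:telescope}
\E\sum_{t=1}^N\big(\delta_t+\eta\mathbf 1[a_t\ne\idle]-L\big)+\E h(s_{N+1})=\E\sum_{t=1}^NA(s_t,a_t).
\end{equation}
If $J^\pi<\infty$, then $\E h(s_{N+1})/N\to0$ along a subsequence. Hence $J^\pi+\eta C^\pi\ge L$.

Suppose that $\pi$ is stationary and $J^\pi<\infty$. It spends a positive fraction of time in a finite set, so it visits a positive recurrent class. This class uses $\new$, since otherwise the AoI would tend to infinity, and hence it contains $(1,0)$. Therefore every visited state has positive limiting frequency, and $J^\pi$ and $C^\pi$ are limits.

By \eqref{eq:telescope}, $J^\pi+\eta C^\pi=L$ then forces $A=0$ for all actions taken in visited states. Conversely, if $A=0$ for these actions, \eqref{eq:telescope} and the lower bound on $h$ give $J^\pi<\infty$ and $J^\pi+\eta C^\pi\le L$.

(ii) Let $(s_t,a_t)$ be the states and actions of $P$ when all attempts fail. If $\E T^2<\infty$, telescoping up to $\min\{T,N\}$ and dominated convergence give
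\[
W(\delta;P)=h(\delta)+\sum_{t\ge0}\Pr(T>t)A(s_t,a_t).
\]
If $P$ takes only greedy actions, the same telescoping and the lower bound on $h$ bound $\E[\min\{T,N\}^2]$ uniformly in $N$. Thus $\E T^2<\infty$, and (ii) follows.

(iii) By (ii) and \eqref{eq:affine}, $h$ is a minimum of affine functions with slopes $\sigma(P)$, so it is concave. Let $k_1,k_2,\dots$ be the packets of $P$, and let $\omega_j$ be the probability that the $j$th is the one delivered. That packet is started with probability $\omega_j/F_{k_j}$, so
\begin{equation}\label{eq:mixture}
\sigma(P)\ge\sum_j\omega_j\mu_{k_j}\ge\mu_M.
\end{equation}
The first inequality is an equality if $P$ has no idle slots. This proves the lower bound on the increments.

If $P$ is optimal at $1$, then $0=h(1)\ge\E[T(T+1)/2]-L\sigma(P)$, so $\sigma(P)\le2L$ by Jensen's inequality. Since $h(2)-h(1)\le\sigma(P)$, concavity gives the upper bound. \qed

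\subsection{Proof of Lemma~\ref{lem:idle}}\label{app:idle}

By \eqref{eq:idle}, a plan $(\idle,R)$ can be optimal at $b$ only if $b\le L-\sigma(R)<L$. Suppose that $(k,\idle,R)$ is optimal at $\delta$, with $G_k>0$. Its tail is optimal at $\delta+k$, so $\delta+k<L$.

Move the idle slot in front of the packet. If the packet fails, the cost is unchanged. If it is decoded at its $j$th attempt, the period gains one slot with AoI $\delta+j$, while $Y$ and the number of transmissions are unchanged. Hence
\[
W(\delta;\idle,k,R)-W(\delta;k,\idle,R)=\sum_{j=1}^kf_j(\delta+j-L)<0,
\]
which is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

Let $D(t)$ be $\Pr(T>t)$ under $(k,l,R)$ minus the same probability under $(l,k,R)$. It vanishes unless $k<t<k+l$, where
\[
D(t)=\begin{cases}G_kG_{t-k}-G_t,&k<t\le l,\\ G_kG_{t-k}-G_lG_{t-l},&l<t<k+l.\end{cases}
\]
Both expressions are nonnegative because $g$ is non-increasing. For the second, compare $\prod_{r=t-l}^{t-k-1}g(r)$ with $\prod_{r=k}^{l-1}g(r)$ factor by factor. Also,
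\[
\sum_tD(t)=m_k+G_km_l-m_l-G_lm_k=F_kF_l(\mu_k-\mu_l).
\]
Let $t_{kl}$ be the mean of $t$ under the weights $D(t)$, or $k+1$ if they all vanish. The running costs of the two plans differ by $\sum_tD(t)(\delta+t+\theta)=F_kF_l\,x(\mu_k-\mu_l)$. Their values of $\E h(Y)$ differ by
\[
F_kH_k+G_kF_lH_l-F_lH_l-G_lF_kH_k=F_kF_l(H_k-H_l).
\]
This proves \eqref{eq:swap}.

Computing the left side of \eqref{eq:swap} from \eqref{eq:packet} instead, and using $B_l(\delta+k)=B_l(\delta)+km_l$, gives
\[
\varphi_x(k)-\varphi_x(l)=\frac{B_k(\delta)}{F_k}-\frac{B_l(\delta)}{F_l}+w_k\mu_l-w_l\mu_k.
\]
By \eqref{eq:affine} and \eqref{eq:packet}, $\Gamma_k(\delta;R)=B_k(\delta)/F_k+w_k\sigma-W(\delta;R)$. Therefore
\[
\Gamma_k-\Gamma_l=\varphi_x(k)-\varphi_x(l)+w_k(\sigma-\mu_l)+w_l(\mu_k-\sigma).
\]
Substituting $w_k=\mu_k-y_k$ and $w_l=\mu_l-y_l$ yields \eqref{eq:insert}.

Finally, $(y_{k+1},H_{k+1})$ lies strictly inside the segment from $(y_k,H_k)$ to $(k+1,h(k+1))$. The slope of the $k$th piece of the polygonal line is thus
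\[
\gamma_k=\frac{h(k+1)-H_k}{k+1-y_k}=\frac{h(k+1)-H_{k+1}}{k+1-y_{k+1}}.
\]
This is a weighted average of slopes of chords of $h$ that end at $k+1$, so $\gamma_k\ge h(k+2)-h(k+1)>0$. The next slope, $\gamma_{k+1}=(h(k+2)-H_{k+1})/(k+2-y_{k+1})$, is a weighted average of $\gamma_k$ and $h(k+2)-h(k+1)$. Hence $\gamma_{k+1}\le\gamma_k\le\gamma_1=h(2)-h(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:replace}

Let $\gamma=(H_l-H_k)/(y_l-y_k)>0$. The inequality $\varphi_z(l)\le\varphi_z(k)$ reads
\begin{equation}\label{eq:r1}
z(\mu_k-\mu_l)\ge\gamma(y_l-y_k).
\end{equation}
In particular, $\mu_k>\mu_l$ and $z>0$.

Average $(\mu_{k'},y_{k'},H_{k'})$ over the letters of $R$ with the weights $\omega_j$ of \eqref{eq:mixture}. The result is $(\sigma,\bar y,\bar H)$, where $\sigma=\sigma(R)\ge\bar y\ge y_l$. The concavity in Lemma~\ref{lem:exchange} gives $H_{k'}-H_l\le\gamma(y_{k'}-y_l)$ for all $k'\ge l$, including $k'=\infty$ by passing to the limit. Averaging this and $\varphi_z(l)\le\varphi_z(k')$, we obtain
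\begin{equation}\label{eq:r2}
z(\mu_l-\sigma)\le\bar H-H_l\le\gamma(\bar y-y_l)\le\gamma(\sigma-y_l).
\end{equation}
Together, \eqref{eq:r1} and \eqref{eq:r2} imply
\[
(\mu_k-\mu_l)(\sigma-y_l)\ge\frac\gamma z(y_l-y_k)(\sigma-y_l)\ge(\mu_l-\sigma)(y_l-y_k).
\]
Since $x\ge\delta+\theta+k+1>z$, identity \eqref{eq:insert} now gives
\[
\Gamma_k-\Gamma_l\ge\varphi_z(k)-\varphi_z(l)+(x-z)(\mu_k-\mu_l)>0.
\]
If $\Gamma_k>0$, then $R$ is strictly cheaper than $(k,R)$ at $\delta$. If $\Gamma_k\le0$, then $F_l\Gamma_l<F_l\Gamma_k\le F_k\Gamma_k$, so $(l,R)$ is strictly cheaper than $(k,R)$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $q=1-g(1)$ and $\tau(\delta)=h(\delta+1)-h(\delta)$. By Lemma~\ref{lem:bellman}(iii) and \eqref{eq:reliable}, $\tau$ is non-increasing and $\tau>1/q$.

Suppose that $\idle$ is greedy in $(\delta+1,0)$, so that $\tau(\delta+1)=L-\delta-1$. For every $k$ we have $m_k-1\le(G_1-G_k)/q<F_k\tau(\delta+1)$. Since $B_k(\delta+1)+G_kh(\delta+1+k)\ge h(\delta+1)$,
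\begin{align*}
B_k(\delta)+G_kh(\delta+k)&\ge h(\delta+1)-m_k-G_k\tau(\delta+1)\\
&>h(\delta+1)-1-\tau(\delta+1)=Q((\delta,0),\idle).
\end{align*}
Thus $\idle$ is the only greedy action in $(\delta,0)$.

For $r\ge1$, the smaller of the $Q$-values of $\idle$ and $\new$ in $(\delta,r)$ is $h(\delta)$. Suppose that $\retx$ is greedy there, and that a greedy continuation allows the packet $j$ further attempts, where $1\le j\le\infty$. These all fail with probability $G'=G_{r+j}/G_r<1$, and the mean number used is $m'\le(1-G')/q$. Allowing the same attempts from $(\delta+1,r)$ gives
\[
Q((\delta+1,r),\retx)\le Q((\delta,r),\retx)+m'+G'\tau(\delta)<h(\delta)+\tau(\delta)=h(\delta+1).
\]
Thus $\retx$ is the only greedy action in $(\delta+1,r)$. By Theorem~\ref{thm:main}(i), $\idle$ is not taken in visited states with $r\ge1$. The threshold structure follows.

If $g(r)=p_0\lambda^r$, convexity gives $1-g(r)\le q+(g(0)-g(1))(r-1)$ for all integers $r\ge0$. Averaging with weights $G_r$ shows that \eqref{eq:reliable} holds if $\sum_{r<M}(r-1)G_r<0$. This sum is at most $-1+g(0)g(1)/(1-p_0\lambda^2)^2$, which is negative if $p_0(\sqrt\lambda+\lambda^2)<1$. The last inequality holds when $p_0\le1/2$ or $\lambda\le1/2$. \qed

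\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Let $M=2b^*$ for an integer $b^*\ge3$. We consider $g(M-1)=0$ and, as $\epsilon\downarrow0$,
\[
g(r)=1-\epsilon c_r+o(\epsilon)\quad(r<M-1),\qquad\eta=\epsilon\zeta.
\]

\emph{The limit.} The plan $(M)$ keeps the AoI below $2M$, so $L\le2M+\eta$. Also, $0\le h(\delta)\le2L\delta$. Let $(L_0,h_0)$ be any pointwise subsequential limit of $(L,h)$. We pass to the limit in
\begin{equation}\label{eq:letters}
h(\delta)=\min\Big\{\delta-L+h(\delta+1),\ \min_{k\le M}\big[B_k(\delta)+G_kh(\delta+k)\big]\Big\}.
\end{equation}
In the limit, a letter $k<M$ acts as $k$ idle slots, and the letter $M$ delivers after exactly $M$ slots. Since $h_0\ge0$, the minimizing choices cannot avoid $M$ forever. Hence
\[
h_0(\delta)=h_0(M)+\min_{b\ge\delta}\sum_{x=\delta}^{b+M-1}(x-L_0).
\]
Setting $\delta=M$ gives $L_0=(3M-1)/2$. The unique minimizer is then $b=\max\{\delta,b^*\}$. The limit is therefore unique, with $h_0(1)=0$ and $h_0(\delta+1)-h_0(\delta)=L_0-\delta$ for $\delta<b^*$.

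\emph{The first-order term.} Finitely many strict inequalities in the limit of \eqref{eq:letters} persist for small $\epsilon$. Thus an optimal plan at $b\le b^*$ fills the slots with AoI $b,\dots,b^*-1$ exactly, and then uses the letter $M$. That packet can be decoded at any attempt, so a greedy policy visits all of $(1,0),\dots,(M,0)$.

Let $\hat h(\delta)$ be the cost of idling from $\delta$ to $b^*$ and then using $M$, so that $\hat h(\delta)\to h_0(\delta)$. By telescoping, the cost of a filling is $\hat h(b)$ minus the sum, over its attempts, of
\[
\Pr(\text{the attempt is made})\cdot\big[(1-g(r))(\hat h(\delta+1)-h(r+1))-\eta\big].
\]
Here $\delta$ is the AoI at the attempt, and $r$ is the number of earlier attempts of the same packet. Up to $o(\epsilon)$, this sum is $\epsilon$ times the \emph{score}
\[
\sum_{\text{attempts}}\big[c_r(h_0(\delta+1)-h_0(r+1))-\zeta\big].
\]
There are finitely many fillings. If one of them has strictly the largest score, it gives the only optimal plan for small $\epsilon$.

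(i) Take $b^*=3N+1$ and $\zeta=0$. Put $u=h_0(2)$, so that $h_0(3)=2u-1>3u/2$. Let $g(r)=1-\epsilon c_r$, with $c_0=1-3u/(2h_0(b^*))\in(0,1)$ and $c_r=1$ for $1\le r<M-1$.

Define the loss of a filling as the sum of $h_0(\delta+1)$ over its slots, minus its score. An idle slot at AoI $b$ loses $h_0(b+1)$. A letter $k$ that starts at $b$ loses
\[
\rho(b)+\sum_{j=2}^kh_0(j),\qquad\rho(b)=\frac{3u}2\cdot\frac{h_0(b+1)}{h_0(b^*)}.
\]
The function $\rho$ is strictly increasing. Concavity of $h_0$ gives $\rho(b)\ge ub/(2N)$ for $b\le3N$, so $u<\rho(b)\le3u/2$ for $2N<b\le3N$. Within this range, each of the following replacements strictly reduces the loss:
\[
\idle\to1,\qquad k\to(k-1,1)\ \ (k\ge3),\qquad(1,1)\to2,\qquad(2,1)\to(1,2).
\]
The unique best filling from $b$ is therefore $(2,\dots,2)$ if $b^*-b$ is even, and $(1,2,\dots,2)$ if it is odd. In state $(b+1,1)$ these plans take $\retx$ and $\new$, respectively. Since $\eta=0$ is the multiplier for $C_{max}=1$, (i) follows.

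(ii) Take $b^*=3$, $g(0)=1-\epsilon^2$, $g(r)=1-\epsilon$ for $1\le r\le4$, and $\zeta=1$. Then $c_0=0$, $c_1=1$ and $h_0(3)-h_0(2)=13/2$. From AoI $2$, the filling $(\idle)$ has score $0$ and $(1)$ has score $-1$. From AoI $1$, the filling $(2)$ has score $9/2$ and every other filling has score at most $0$. The only greedy actions in $(1,0),(2,0),(3,0)$ are thus $\new,\idle,\new$.

Let $C_{max}$ be the transmission rate of a stationary greedy policy. Every optimal stationary policy for this budget satisfies $J^\pi+\eta C^\pi\le L$, so it is greedy by Lemma~\ref{lem:bellman}(i). \qed

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

For any $\eta$, $h$ and $L=\xi+\mu$, let
\[
V(\delta)=W(\delta;M,M,\dots)=\mu(\delta+\eta-L)+S+\E h(Y).
\]
Postponing the start of this plan from AoI $x$ to $x+1$ changes its cost by $x-\xi$. The plan that idles while the AoI is below $\xi$ and then uses $(M,M,\dots)$ therefore costs $\hat h(\delta)=V(\delta)-\psi(\xi-\delta)$. This function has the same increments as $h_\xi$, and direct substitution shows that
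\begin{equation}\label{eq:consistent}
\E\hat h(Y)=\E h(Y)\quad\Longleftrightarrow\quad\eta=\eta_\xi.
\end{equation}

\emph{Necessity.} Let $\pi^\circ$ be optimal. Take $\eta$ from Proposition~\ref{prop:cgg}, a solution $(L,h)$, and $\xi=L-\mu$. The plans of $\pi^\circ$ are optimal. One of them idles at AoI $\lceil\Delta\rceil-1$ and one starts transmitting at $\lfloor\Delta\rfloor$, so $\lceil\Delta\rceil-1\le\xi\le\lfloor\Delta\rfloor$.

We have $h\le\hat h$ everywhere. Equality holds for $\delta\le\max\{M,\lceil\Delta\rceil\}$, because $\pi^\circ$ visits these states $(\delta,0)$ and its plans cost $\hat h(\delta)$. Hence $\hat h=h_\xi$, and $\eta=\eta_\xi$ by \eqref{eq:consistent}. Since $e_k\le\lfloor\Delta\rfloor$, the inequality $h(e_k)\le B_k(e_k)+G_kh(e_k+k)$ implies \eqref{eq:test}.

\emph{Sufficiency.} Set $(\eta,L,h)=(\eta_\xi,L_\xi,h_\xi)$, so that $h=\hat h$ by \eqref{eq:consistent}. We have $h(\delta)\le\delta-L+h(\delta+1)$, with equality for $\delta\le\xi$. Let
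\[
A_k(\delta)=B_k(\delta)+G_kh(\delta+k)-h(\delta).
\]
Then $A_M(\delta)=\psi(\xi-\delta)-G_M\psi(\xi-\delta-M)\ge0$, with equality for $\delta\ge\xi$. For $k<M$,
\begin{equation}\label{eq:incr}
A_k(\delta+1)-A_k(\delta)=d_k-(\xi-\delta)^++G_k(\xi-\delta-k)^+.
\end{equation}
Since $0<d_k<k$, this is nonnegative exactly when $\delta\ge\xi-d_k$. Thus $A_k$ is smallest at $e_k$, and \eqref{eq:test} gives $A_k\ge0$ everywhere. Moreover, $\xi\ge1$ gives $A_1(1)=\eta-F_1h(2)$, so $\eta>0$.

Extend $h$ to the states with $r\ge1$ by backward recursion in \eqref{eq:bellman}, starting from $h(\delta,M)=h(\delta)$. Then $Q((\delta,0),\new)=h(\delta)+\min_kA_k(\delta)$, so $(L,h)$ is a solution. The policy $\pi^\circ$ idles only at AoI at most $\xi$, starts packets only at AoI at least $\xi$, and allows them $M$ attempts. It is therefore greedy. By Lemma~\ref{lem:bellman}(i), every feasible policy satisfies $J^\pi\ge L-\eta C_{max}=J^{\pi^\circ}$.

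\emph{Small budgets.} Let $C_{max}\le1/(2\kappa+3)$ and $\xi=\lfloor\Delta\rfloor$, with $(\eta,L,h)$ as in the sufficiency proof. Apply \eqref{eq:insert} at $\delta=\xi$ with $l=M$ and $R=(M,M,\dots)$. Here $\Gamma_M=0$, $\sigma=\mu$, and $h(\delta)=V(\delta)$ for $\delta\ge\xi$, so
\[
A_k(\xi)=F_k\Gamma_k=d_k(\eta+t_{kM}-y)-F_k(H_M-H_k).
\]
By \eqref{eq:incr}, $A_k(e_k)\ge A_k(\xi)-kd_k$. By Lemma~\ref{lem:exchange} and \eqref{eq:kappa}, $t_{kM}\ge k+1$ and $F_k(H_M-H_k)\le\kappa d_k(\xi+\mu-1)$. It thus suffices to show that
\begin{equation}\label{eq:goal}
\eta+1-y-\kappa(\xi+\mu-1)\ge0.
\end{equation}

Under $(M,M,\dots)$, the mean remaining time after $r$ failures of a packet, $1\le r<M$, is $(\mu-m_r)/G_r\le\mu$, because $m_r\ge F_r\mu$. Hence $S+\mu=\sum_{t\ge0}\E(T-t)^+\le\mu^2$. Let $U=1+\E(\xi-Y)^+$. Since $\psi(v)=v(v+1)/2$ for integers $v\ge0$, Jensen's inequality gives
\[
\eta\ge\xi+1-y+\frac{U(U-1)}{2\mu}.
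\]
By \eqref{eq:Delta}, $U\ge\E(\Delta-Y)^+\ge2\mu(\kappa+1)$. Also, $y\le\mu$ and $U\le\xi\le U-1+\mu$. The left side of \eqref{eq:goal} is therefore at least
\[
U+2-2\mu+(\kappa+1)(U-1)-\kappa(U+2\mu-2)=2U+1+\kappa-2\mu(\kappa+1),
\]
which is positive. \qed

\end{document}
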